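\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Grenander functionals and the cycle lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hat f_n$ be the Grenander estimator based on $n$ uniform observations. Groeneboom \cite{G19} showed that $\int h(\hat f_n(x))\,dx$ is asymptotically normal for a class of analytic functions $h$ which includes the squared $L_2$-distance and the entropy. His proof conditions on two sums of Poisson and gamma variables, and handles the conditioning by Fourier inversion and saddle point expansions. We give a short, self-contained proof without this conditioning. It rests on Spitzer's cycle lemma and the first six moments of the gamma distribution, and requires only that $h$ be locally bounded on $(0,\infty)$ and of class $C^3$ near $1$.

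\medskip\noindent
\textbf{AMS subject classifications:} Primary 62E20; secondary 62G05, 60G50.\\
\textbf{Keywords:} Grenander estimator, integral statistics, convex minorant, cycle lemma.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,\dots,X_n$ be a sample from a decreasing density $f$, with empirical distribution function $\F_n$. Grenander \cite{Gre56} showed that the likelihood is maximized, among decreasing densities, by the left derivative $\hat f_n$ of the least concave majorant of $\F_n$. Throughout this paper $f$ is the uniform density on $[0,1]$, and we study the functionals
\[
\mu(h,\hat f_n)=\int_0^1 h(\hat f_n(x))\,dx,
\]
which estimate $\mu(h,f)=h(1)$.

Asymptotic normality for $h(x)=(x-1)^2$ is due to Groeneboom and Pyke \cite{GP83}; an approach through Brownian motion is given in \cite{G83}. Mukherjee and Sen \cite{MS19} extended the result to $h\in C^4([0,\infty))$ by reducing it to the quadratic case. Their condition excludes the entropy, which is covered by the following theorem of Groeneboom.

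\begin{theorem}[Theorem 1.2 in \cite{G19}]
\label{th:G}
Suppose that $h$ is analytic on $\{z:\operatorname{Re}z>0\}$, that $h''(1)\ne0$, and that $|h(1-it)|=O(t^2)$ and $|h''(1-it)|=O(1)$ for real $t$, as $|t|\to\infty$. Then
\begin{equation}
\label{clt}
\frac{n\{\mu(h,\hat f_n)-\mu(h,f)\}-\frac12h''(1)\log n}{\sqrt{\frac34h''(1)^2\log n}}\tod N(0,1),\qquad n\to\infty.
\end{equation}
\end{theorem}

Since $\hat f_n$ vanishes to the right of the largest observation, a value has to be assigned to $h(0)$. Any finite value may be used; see also Remark \ref{rem:conventions}. We prove Theorem \ref{th:G} under a weaker hypothesis.

\begin{condition}
\label{cond}
The function $h:[0,\infty)\to\R$ is bounded on compact subsets of $(0,\infty)$ and three times continuously differentiable in a neighborhood of $1$, and $h''(1)\ne0$.
\end{condition}

\begin{theorem}
\label{th:main}
Under Condition \ref{cond}, the convergence \eqref{clt} holds.
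\end{theorem}

This contains both Theorem \ref{th:G} and Theorem 3.2 of \cite{MS19}.

\begin{example}
The choices $h(x)=(x-1)^2$ and $h(x)=x\log x$ give, respectively,
\[
\frac{n\int_0^1(\hat f_n-1)^2\,dx-\log n}{\sqrt{3\log n}}\tod N(0,1),
\qquad
\frac{2n\int_0^1\hat f_n\log\hat f_n\,dx-\log n}{\sqrt{3\log n}}\tod N(0,1).
\]
\end{example}

\begin{example}
The function $h(x)=x^{5/2}$ satisfies Condition \ref{cond}. It is not smooth enough at $0$ for \cite{MS19}, and it grows too fast for Theorem \ref{th:G}.
\end{example}

The proof starts from a description of $\hat f_n$ by a random walk. Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and put
\[
S_0=0,\qquad S_j=\xi_1+\dots+\xi_j,\qquad A_j=S_j/j,\qquad \rho_n=S_{n+1}/n.
\]
The uniform order statistics $(X_{(1)},\dots,X_{(n)})$ are distributed as $(S_1,\dots,S_n)/S_{n+1}$, and we take these two vectors to be equal. The greatest convex minorant of the points $(j,S_j)$, $0\le j\le n$, consists of $K_n$ linear pieces, called \emph{faces}. Denote their horizontal lengths by $J_1,\dots,J_{K_n}$ and their slopes by $R_1<\dots<R_{K_n}$, so that
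\begin{equation}
\label{totals}
\sum_{r=1}^{K_n}J_r=n,\qquad \sum_{r=1}^{K_n}J_rR_r=S_n.
\end{equation}
Exchanging and rescaling the axes turns this minorant into the least concave majorant of $\F_n$ on $[0,X_{(n)}]$. The $r$th face corresponds to an interval of length $J_rR_r/S_{n+1}$ and mass $J_r/n$, on which $\hat f_n=\rho_n/R_r$. On the remaining interval $(X_{(n)},1]$, of length $\xi_{n+1}/S_{n+1}$, we have $\hat f_n=0$. Hence
\begin{equation}
\label{rep}
n\mu(h,\hat f_n)=\sum_{r=1}^{K_n}J_r\,\psi\Bigl(\frac{R_r}{\rho_n}\Bigr)+h(0)\frac{\xi_{n+1}}{\rho_n},
\qquad\text{where }\psi(x)=xh(1/x).
\end{equation}

In \cite{GP83} and \cite{G19} the pieces of $\hat f_n$ are represented by Poisson and gamma variables, conditioned on their total mass and their total length, and most of the work goes into this conditioning. In \eqref{rep} the total length enters only through the factor $\rho_n$, whose effect is bounded in probability. This reduces the problem to the sum of squares
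\begin{equation}
\label{Q}
Q_n=\sum_{r=1}^{K_n}J_r(R_r-1)^2
\end{equation}
(Section \ref{sec:clt}). A single inequality then compares the characteristic function of $Q_n$ with the generating function of $K_n$ (Section \ref{sec:Q}), which is an explicit product (Section \ref{sec:product}).

Several ingredients are known. The product formula of Section \ref{sec:product} goes back to Sparre Andersen \cite{SA54} and Spitzer \cite{Sp56}, and is a generating function form of Theorem 7 of Abramson and Pitman \cite{AP11}. We prove it in full. The reduction to a quadratic by Taylor expansion is the strategy of \cite{MS19}, and the moment identity that bounds our remainder is Corollary 3.1 of Soloff, Guntuboyina and Pitman \cite{SGP19}. The work closest to Section \ref{sec:Q} is that of Alsmeyer, Kabluchko, Marynych and Vysotsky \cite{AKMV20} on the arc length of the convex minorant of a random walk. The limit law of $Q_n$ is implicit in their proof, which treats general steps of finite variance by means of random permutations, the Feller coupling and a limit theorem for triangular arrays. Inequality \eqref{compare} takes the place of those tools here.

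\section{A product formula and Sparre Andersen's theorem}
\label{sec:product}

We write $[z^n]$ for the coefficient of $z^n$ in a power series.

\begin{lemma}
\label{lem:product}
Let $g$ be a bounded measurable complex function on $\{1,\dots,n\}\times(0,\infty)$, and let $\phi_j=\E g(j,A_j)$. Then
\begin{equation}
\label{product}
\E\prod_{r=1}^{K_n}g(J_r,R_r)=[z^n]\exp\Bigl\{\sum_{j=1}^n\frac{\phi_jz^j}{j}\Bigr\}=\E\prod_{r=1}^{K_n}\phi_{J_r}.
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, distinct nonempty sets of steps have distinct averages. Call a block of consecutive steps \emph{good} if the walk lies strictly above the chord of the block at all interior integer times. Consecutive blocks of lengths $j_1,\dots,j_k\ge1$, with sum $n$, are the faces if and only if they are all good and their averages increase. Indeed, this says that their chords form a convex function which lies below the walk and meets it exactly at the ends of the blocks.

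Exactly one of the $j$ cyclic shifts of $(\xi_1,\dots,\xi_j)$ is good. It is the shift starting with $\xi_{m+1}$, where $m$ is the unique minimizer of $S_m-mA_j$ over $0\le m<j$. (This is the cycle lemma of \cite{Sp56}.) A shift changes neither the law of the block nor its average, so for every Borel set $D$,
\[
\Prob\{(\xi_1,\dots,\xi_j)\text{ is good},\ A_j\in D\}=\frac1j\,\Prob\{A_j\in D\}.
\]
Disjoint blocks are independent. The left side of \eqref{product} therefore equals
\[
\sum_{k=1}^n\ \sum_{j_1+\dots+j_k=n}\E\Bigl[1_{\{B_1<\dots<B_k\}}\prod_{r=1}^k\frac{g(j_r,B_r)}{j_r}\Bigr],
\]
where the $B_r$ are independent and $B_r$ is distributed as $A_{j_r}$. Relabeling the indices shows that the inner sum is unchanged if $B_1<\dots<B_k$ is replaced by any other ordering of the $B_r$. Averaging over the $k!$ orderings gives
\[
\sum_{k=1}^n\frac1{k!}\sum_{j_1+\dots+j_k=n}\ \prod_{r=1}^k\frac{\phi_{j_r}}{j_r},
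\]
which is the coefficient in \eqref{product}. The second equality in \eqref{product} is the first one, applied to the function $(j,x)\mapsto\phi_j$.
\end{proof}

We need two special cases. Both use the fact that $\sum_{j\le n}z^j/j$ agrees with $-\log(1-z)$ up to order $z^n$. First, taking $g$ equal to a complex constant $w$ gives
\begin{equation}
\label{pgf}
\E w^{K_n}=[z^n](1-z)^{-w}=\prod_{j=1}^n\Bigl(1+\frac{w-1}{j}\Bigr)=\exp\bigl\{(w-1)\log n+O(|w-1|)\bigr\},
\end{equation}
where the last step holds uniformly in $n$ and $|w-1|\le\frac12$. Second, for every measurable $u\ge0$,
\begin{equation}
\label{mean}
\E\sum_{r=1}^{K_n}u(J_r,R_r)=[z^n]\,\frac1{1-z}\sum_{j=1}^n\frac{\E u(j,A_j)}{j}z^j=\sum_{j=1}^n\frac{\E u(j,A_j)}{j}.
\end{equation}
For bounded $u$ this follows by taking $g=1+tu$ and comparing the coefficients of $t$. The general case follows by monotone convergence.

\begin{remark}
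The number of jumps of $\hat f_n$ in $(0,1)$ is $K_n$. With $w=\exp\{is/\sqrt{\log n}\}$, formula \eqref{pgf} gives Sparre Andersen's theorem that $(K_n-\log n)/\sqrt{\log n}\tod N(0,1)$. The proofs in \cite{GL93} and in Section 2 of \cite{G19} end with this computation. We shall see that a different choice of $w$ gives the limit law of $Q_n$.
\end{remark}

\section{The limit distribution of the sum of squares $Q_n$}
\label{sec:Q}

Let $Z_j=\sqrt j\,(A_j-1)=(S_j-j)/\sqrt j$. The $m$th cumulant of $S_j$ is $j\,(m-1)!$, so
\begin{equation}
\label{moments}
\E Z_j^2=1,\qquad \E Z_j^4=3+\frac6j,\qquad \E Z_j^6=15+\frac{130}{j}+\frac{120}{j^2}\le265.
\end{equation}

\begin{lemma}
\label{lem:Q}
As $n\to\infty$, we have $(Q_n-\log n)/\sqrt{\log n}\tod N(0,3)$.
\end{lemma}

\begin{proof}
Fix $s\in\R$, put $\theta=s/\sqrt{\log n}$, and let $Z$ be standard normal. By \eqref{moments} and the inequality $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$, we have, uniformly in $j$,
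\begin{align*}
\phi_j&:=\E e^{i\theta Z_j^2}=1+i\theta-\Bigl(\frac32+\frac3j\Bigr)\theta^2+O(|\theta|^3),\\
w&:=\E e^{i\theta Z^2}=1+i\theta-\frac32\theta^2+O(|\theta|^3).
\end{align*}
Lemma \ref{lem:product}, with $g(j,x)=\exp\{i\theta j(x-1)^2\}$, shows that $\E e^{i\theta Q_n}=\E\prod_r\phi_{J_r}$. For numbers of modulus at most $1$ we have $|\prod a_r-\prod b_r|\le\sum|a_r-b_r|$. Hence, by \eqref{mean},
\begin{equation}
\label{compare}
\bigl|\E e^{i\theta Q_n}-\E w^{K_n}\bigr|\le\E\sum_{r=1}^{K_n}|\phi_{J_r}-w|=\sum_{j=1}^n\frac{|\phi_j-w|}{j}=O\bigl(\theta^2+|\theta|^3\log n\bigr).
\end{equation}
The right side tends to zero, so \eqref{pgf} gives
\[
\E e^{i\theta(Q_n-\log n)}=\exp\bigl\{(w-1-i\theta)\log n+o(1)\bigr\}+o(1)\longrightarrow e^{-3s^2/2}.
\]
The lemma follows from L\'evy's continuity theorem.
\end{proof}

\section{Asymptotic normality of $\int h(\hat f_n(x))\,dx$}
\label{sec:clt}

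It remains to show that, up to a bounded error, each centered functional is a multiple of $Q_n$.

\begin{theorem}
\label{th:reduction}
Under Condition \ref{cond},
\[
n\{\mu(h,\hat f_n)-\mu(h,f)\}=\tfrac12h''(1)\,Q_n+O_p(1).
\]
\end{theorem}

\begin{proof}
Since $\hat f_n$ and $f$ both integrate to $1$, subtracting an affine function from $h$ changes neither side. So we may assume $h(1)=h'(1)=0$, and then $\mu(h,f)=0$. Put $c=\frac12h''(1)$. Taylor's formula gives $\psi(x)=c(x-1)^2/x+O(|x-1|^3)$ as $x\to1$. We can therefore write
\[
\psi(x)=c(x-1)^2+\kappa(x)(x-1)^3,\qquad x>0,
\]
where $\kappa$ is bounded on compact subsets of $(0,\infty)$. Now \eqref{rep} becomes
\begin{equation}
\label{split}
n\mu(h,\hat f_n)=\frac{c}{\rho_n^2}\sum_rJ_r(R_r-\rho_n)^2
+\frac1{\rho_n^3}\sum_r\kappa\Bigl(\frac{R_r}{\rho_n}\Bigr)J_r(R_r-\rho_n)^3
+h(0)\frac{\xi_{n+1}}{\rho_n}.
\end{equation}
By Chebyshev's inequality, $S_n-n=O_p(n^{1/2})$ and $\rho_n-1=O_p(n^{-1/2})$. In particular, the last term of \eqref{split} is $O_p(1)$.

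\emph{The quadratic term.} By \eqref{totals},
\[
\sum_rJ_r(R_r-\rho_n)^2=Q_n-2(\rho_n-1)(S_n-n)+n(\rho_n-1)^2=Q_n+O_p(1).
\]
Lemma \ref{lem:Q} gives $Q_n=O_p(\log n)$, so the first term of \eqref{split} is $cQ_n+O_p(1)$.

\emph{The cubic term.} The smallest and largest slopes are
\[
R_1=\min_{1\le j\le n}A_j,\qquad
R_{K_n}=\max_{1\le j\le n}\frac{S_n-S_{n-j}}{j}\stackrel{\mathcal D}{=}\max_{1\le j\le n}A_j.
\]
The $A_j$ are positive and tend to $1$ almost surely, so $0<\inf_jA_j\le\sup_jA_j<\infty$ almost surely. Thus $\rho_n/R_1$ and $R_{K_n}/\rho_n$ are $O_p(1)$, and hence $\max_r|\kappa(R_r/\rho_n)|=O_p(1)$. Next, by \eqref{mean} and \eqref{moments},
\[
\E\sum_rJ_r|R_r-1|^3=\sum_{j=1}^n\E|A_j-1|^3=\sum_{j=1}^n\frac{\E|Z_j|^3}{j^{3/2}}=O(1).
\]
Markov's inequality then gives
\[
\sum_rJ_r|R_r-\rho_n|^3\le4\sum_rJ_r|R_r-1|^3+4n|\rho_n-1|^3=O_p(1).
\]
So the second term of \eqref{split} is $O_p(1)$.
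\end{proof}

Theorem \ref{th:reduction} and Lemma \ref{lem:Q} show that the left side of \eqref{clt} equals
\[
\frac{h''(1)}{\sqrt{h''(1)^2}}\cdot\frac{Q_n-\log n}{\sqrt{3\log n}}+o_p(1)
\]
and converges in law to $N(0,1)$, since the first factor is $\pm1$. This proves Theorem \ref{th:main}, and with it Theorem \ref{th:G}.

\begin{remark}
\label{rem:conventions}
The proof does not depend on how the interval $(X_{(n)},1]$ is treated. Leaving it out of the integral amounts to setting $h(0)=0$. The representation in \cite{G19} omits this interval and lets the others fill $[0,1]$, which amounts to dividing the sample by $X_{(n)}$. In that case \eqref{rep} holds with $\rho_n=S_n/n$ and without its last term, and the argument is unchanged. It is also unchanged if $h$ takes complex values, with either choice of the square root of $h''(1)^2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

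We have proved the central limit theorem of \cite{G19} without analyticity or growth conditions on $h$, and without assuming the quadratic case from \cite{GP83}. Beyond elementary inequalities, the proof uses only the exponential representation of uniform order statistics, the strong law of large numbers and the continuity theorem.

The argument also explains the constants. The expression $\E w^{K_n}$ in \eqref{compare} is the characteristic function of a chi-squared variable with a random number $K_n$ of degrees of freedom, a chi-bar-squared law familiar from order restricted inference \cite{RWD88}. Its mean is $\E K_n\sim\log n$. Its variance is $2\E K_n+\operatorname{Var}K_n\sim3\log n$, of which two thirds come from the squared slopes and one third from the number of faces.

\begin{thebibliography}{99}

\bibitem{AP11}
J.~Abramson and J.~Pitman.
Concave majorants of random walks and related Poisson processes.
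\emph{Combin. Probab. Comput.} 20 (2011). Numbering as in arXiv:1011.3262.

\bibitem{AKMV20}
G.~Alsmeyer, Z.~Kabluchko, A.~Marynych and V.~Vysotsky.
How long is the convex minorant of a one-dimensional random walk?
\emph{Electron. J. Probab.} 25 (2020). arXiv:1909.12322.

\bibitem{Gre56}
U.~Grenander.
On the theory of mortality measurement. II.
\emph{Skand. Aktuarietidskr.} 39 (1956), 125--153.

\bibitem{G83}
P.~Groeneboom.
The concave majorant of Brownian motion.
\emph{Ann. Probab.} 11 (1983), 1016--1027.

\bibitem{G19}
P.~Groeneboom.
Grenander functionals and Cauchy's formula.
arXiv:1902.08806 (2019).

\bibitem{GL93}
P.~Groeneboom and H.~P.~Lopuha\"a.
Isotonic estimators of monotone densities and distribution functions: basic facts.
\emph{Statist. Neerlandica} 47 (1993), 175--183.

\bibitem{GP83}
P.~Groeneboom and R.~Pyke.
Asymptotic normality of statistics based on the convex minorants of empirical distribution functions.
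\emph{Ann. Probab.} 11 (1983), 328--345.

\bibitem{MS19}
R.~Mukherjee and B.~Sen.
On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density.
\emph{Electron. J. Stat.} 13 (2019). Numbering as in arXiv:1808.07915.

\bibitem{RWD88}
T.~Robertson, F.~T.~Wright and R.~L.~Dykstra.
\emph{Order Restricted Statistical Inference.}
Wiley, 1988.

\bibitem{SGP19}
J.~A.~Soloff, A.~Guntuboyina and J.~Pitman.
Distribution-free properties of isotonic regression.
\emph{Electron. J. Stat.} 13 (2019). Numbering as in arXiv:1812.04249.

\bibitem{SA54}
E.~Sparre Andersen.
On the fluctuations of sums of random variables. II.
\emph{Math. Scand.} 2 (1954), 195--223.

\bibitem{Sp56}
F.~Spitzer.
A combinatorial lemma and its application to probability theory.
\emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

\end{thebibliography}
\end{document}
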